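# Exact Distributed Posterior Sampling with Any Number of Shards for Smooth Hierarchical Models on a Compact Parameter Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bumbaca, Misra and Rossi estimate the posterior predictive density of a hierarchical model by averaging over $S$ shards of $N$ units. Their main theorem gives asymptotic unbiasedness for large shards and a squared error of order $S/(NR)$ with $R$ draws. This article removes both the bias and the dependence on $S$. We assume a compact convex space of common parameters, a prior density bounded above and below, and smooth unit-level importance weights with known bounds. Our algorithm then returns independent, exact draws from the joint posterior for every $N$ and every $S\le N$, without conjugacy and without evaluating a marginal likelihood. If in addition the log-likelihood falls quadratically from an interior maximum at a known rate, the squared error is $O(1/(NR))$, the expected work is $O(NR)$, and the expected number of communication rounds is at most eight. We also show by example that shard averaging has an error of order at least $(S-1)^2/N^2$ for every $R$. The constants in our bounds are large, and the results are theoretical.

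Keywords: distributed Bayesian computation, hierarchical model, perfect sampling

## 1 Introduction

Firms that customize prices or solicitations need a posterior distribution for each of millions of customers, most of whom have short histories. A hierarchical model supplies these posteriors by linking unit-level parameters $\beta_i$ through a common parameter $\theta$. The link is also the obstacle to parallel computation, because a Gibbs sampler must consult every machine each time it updates $\theta$.

Bumbaca, Misra and Rossi (2017, 2020), henceforth BMR, avoid this by running a separate chain on each of $S$ shards. They average the shard-level predictive densities into an estimator $\ddot p$, which becomes the prior for each unit. Let $\dot p$ be the corresponding single-machine estimator and $\mathcal I$ the Fisher information. The main theorem of the 2017 version states that $\ddot p$ is asymptotically unbiased and that, for large shards and $S^2\gg1$,

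$$
\mathbb E\,|\ddot p(\beta)-\dot p(\beta)|^2\approx\frac{S}{NR}\,\nabla p(\beta|\theta)^T\mathcal I^{-1}\nabla p(\beta|\theta). \tag{1.1}
$$

An error tolerance therefore limits the number of shards. The limit can be more severe than (1.1) suggests. We exhibit a normal model in which the left side is at least $(S-1)^2/(200N^2)$, however large $R$ is.

We propose an algorithm with no such limit. Assumption 1 below requires a compact convex parameter space, a prior density bounded above and below, and known bounds on smooth importance weights. Assumption 2 requires the log-likelihood to fall quadratically from an interior maximum. We prove the following for every partition of the units, including one unit per machine.

1. **Exactness.** Under Assumption 1, the algorithm returns $R$ independent draws from the joint posterior of $(\theta,\beta_1,\dots,\beta_N)$. Its predictive density estimator is exactly unbiased.
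2. **Error.** Under both assumptions, the expected squared error is $O(1/(NR))$. In the usual large-sample limit it is given by (1.1) with the factor $S$ deleted.
3. **Cost.** Under both assumptions, with tuning based on the curvature bound in Assumption 2, the algorithm takes five rounds with probability at least $1-1/(2R)$ and at most eight on average. Expected work is $O(NR)$, the size of the output. Apart from that output and $O(\sqrt N\log 4R)$ unit records sent to the master, each worker exchanges $O(R)$ numbers on average.

The difficulty is that the marginal likelihood is known only through simulation, and a simulated bound can be wrong. We therefore bound a different object, the realized acceptance ratio of one Metropolis-Hastings step. A few sums from the workers can prove that this step sends every point of the parameter space to the same proposal. The proof succeeds with probability bounded away from zero as $N$ grows, and each success yields one exact draw.

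Section 2 reviews earlier work. Section 3 develops the algorithm, Section 4 checks the assumptions for the hierarchical logit model, and Section 5 concludes. Formal statements and proofs are in the Appendix.

## 2 Related Literature

Most distributed methods approximate the posterior. Scott et al. (2016) and Neiswanger et al. (2014) combine draws from shard posteriors. Jordan, Lee and Yang (2019) build a surrogate likelihood from one shard and a global gradient. Huggins, Adams and Broderick (2017) and Montagnani, Coolen and Jonker (2026) transmit polynomial approximations of the log-likelihood. All of these leave an approximation error in general.

Fusion methods aim at the posterior itself. Monte Carlo Fusion (Dai, Pollock and Roberts, 2019) gives exact draws, but becomes expensive as shards are added. Its sequential Monte Carlo successors (Dai, Pollock and Roberts, 2023; Chan et al., 2023) are consistent as the number of particles grows. Pagani, Johansen and Roberts (2026) trade exactness for speed. These methods use derivatives of the shard log-posteriors, which in our setting involve intractable integrals once the $\beta_i$ are removed.

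For hierarchical models, Ascolani and Zanella (2024) and Ascolani, Roberts and Zanella (2024) prove mixing times for Gibbs and Metropolis-within-Gibbs samplers that stay bounded in $N$ from suitable starts. Those draws are approximate, and each iteration would need a round of communication. Pseudo-marginal chains (Beaumont, 2003; Andrieu and Roberts, 2009) cost order $N^2$ per iteration. Correlated and block versions reduce this to about $N^{3/2}$ with ordinary Monte Carlo (Deligiannidis, Doucet and Pitt, 2018; Tran et al., 2016). Stumpf-Fétizon and Gonçalves (2025) obtain exact accept-reject decisions at polynomial cost, and Middleton et al. (2020) obtain unbiased estimates of expectations. Neither method produces exact posterior draws. The rejection sampler of Braun and Damien (2016) gives independent draws, but is calibrated on a finite sample of proposals.

The closest work on exactness is that of Lee, Doucet and Łatuszyński (2014). They simulate latent paths of length $N$ perfectly in expected time $O(N^2)$, given a valid minorization constant. We know of no earlier exact sampler for non-conjugate hierarchical models with linear expected cost, whether on one machine or in a bounded number of rounds.

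Several of our ingredients are established. Coupling from the past is due to Propp and Wilson (1996). One-step coalescence is the basis of the multigamma coupler of Murdoch and Green (1998) and of the perfect independence sampler of Corcoran and Tweedie (2002). Wilson (2000) cuts a stream of random maps at its coalescent blocks. Our Markov kernel combines the conditional importance sampling of Andrieu, Doucet and Holenstein (2010) with an update that holds the random numbers fixed, as in Murray and Graham (2016). Our starting value uses stochastic approximation (Nemirovski et al., 2009), the identity of Louis (1982), and a one-step correction (van der Vaart, 1998). The new ingredients are the certificate of coalescence in Section 3.3 and the proof that its success probability and message length are uniform in $N$ and $S$.

## 3 The Proposed Algorithm

We first write one Metropolis-Hastings step as a random map. We then give a test which proves that the map is constant, and finally arrange many such maps into a few parallel rounds.

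### 3.1 The Model

Let $y_i$ be the whole record of unit $i$, with covariates suppressed, and let

$$
y_i\sim p(y_i|\beta_i),\qquad \beta_i\sim p(\beta_i|\theta),\qquad \theta\sim\pi. \tag{3.1}
$$

Write $\Pi$ for the posterior of $\theta$ and $\bar p(\beta)=\int p(\beta|\theta)\,\Pi(d\theta)$ for the posterior predictive density. Worker $s$ holds the units in $I_s$, where $I_1,\dots,I_S$ is any partition into nonempty sets. The data are fixed unless we say otherwise. Derivatives are with respect to $\theta$, and norms are Euclidean or operator norms.

**Assumption 1.** The following objects and constants are known.

(i) The parameter space $\Theta\subset\mathbb R^k$ is compact and convex, with nonempty interior and diameter $D$. The prior density satisfies $\sup_\Theta\pi\le\kappa\inf_\Theta\pi$.

(ii) Unit $i$ has a positive probability density $g_i$, a set $B_i$ of $g_i$-probability $\omega_i>0$, and constants $c_i>0$ and $b_i\ge1$. The weight
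$$w_i(\theta,\beta)=c_i\,p(y_i|\beta)\,p(\beta|\theta)/g_i(\beta)$$
is three times continuously differentiable in $\theta$. It satisfies $\|\nabla^jw_i\|\le b_i$ for $j=0,1,2,3$, and $w_i\ge1/\omega_i$ on $\Theta\times B_i$.

(iii) $N^{-1}\sum_i b_i^6\le b^6$.

No smoothness in $\beta$ is required. Put $m_i(\theta)=c_i\,p(y_i|\theta)$ and $\ell=N^{-1}\sum_i\log m_i$, so that $\Pi$ has density proportional to $\pi e^{N\ell}$.

**Assumption 2.** For some $\lambda\in(0,1]$ and some $\hat\theta$, the closed ball of radius $\lambda$ about $\hat\theta$ lies in $\Theta$, and
$$\ell(\theta)\le\ell(\hat\theta)-\lambda|\theta-\hat\theta|^2\qquad\text{for all }\theta\in\Theta.$$

The point $\hat\theta$ is not known to the algorithm. The units need not be identically distributed, and the model need not be correct.

We charge one unit of work for an operation on real numbers, a standard random variate, or a test of membership in $\Theta$. We charge the same for a draw from $g_i$ or its restriction to $B_i$ or $B_i^c$, and for an evaluation of $\pi$, $w_i$, $\nabla w_i$ or $\nabla^2w_i$. A round is one message from the master to each worker and one reply.

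### 3.2 A Metropolis-Hastings Map

Let $P_i$ be the law of $u=(\beta',\beta'')$, whose components are drawn independently from $g_i$ restricted to $B_i$ and to $B_i^c$. Set

$$
f_i(\theta,u)=\omega_iw_i(\theta,\beta')+(1-\omega_i)w_i(\theta,\beta''),
$$

omitting the second term if $\omega_i=1$. Then $f_i$ has mean $m_i(\theta)$, lies in $[1,b_i]$, and has its first three derivatives bounded by $b_i$. For $\mathbf u=(u_1,\dots,u_M)$ define

$$
\hat m_i(\theta,\mathbf u)=\frac1M\sum_{l=1}^Mf_i(\theta,u_l),\qquad h_i=\log\hat m_i .
$$

Derivatives of $h_i$ are always taken with $\mathbf u$ held fixed.

Given a center $z\in\Theta$, one *step* uses the following independent random variables:

- a proposal $\xi$ with density $q_z(\xi)\propto e^{-\sqrt N|\xi-z|}$ on $\mathbb R^k$, and a uniform $V$ on $(0,1)$;
- for each unit, draws $u_{i2},\dots,u_{iM}$ from $P_i$;
- for each unit, pairs $(u^*_{il},W_{il})$ from $P_i\otimes\mathrm{Uniform}(0,b_i)$, generated up to the first index $l=\tau_i$ with $W_{il}\le1$.

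For $\theta\in\Theta$, let $u_{i1}(\theta)$ be the first $u^*_{il}$ with $W_{il}\le f_i(\theta,u^*_{il})$. This occurs by index $\tau_i$, and $\mathbb E\tau_i=b_i$. Put $\mathbf u_i(\theta)=(u_{i1}(\theta),u_{i2},\dots,u_{iM})$. When $\xi\in\Theta$, define

$$
\Lambda(\theta)=\log\frac{\pi(\xi)q_z(\theta)}{\pi(\theta)q_z(\xi)}+\sum_i\big[h_i(\xi,\mathbf u_i(\theta))-h_i(\theta,\mathbf u_i(\theta))\big]. \tag{3.2}
$$

The step is the map $\Phi$ with $\Phi(\theta)=\xi$ if $\xi\in\Theta$ and $\log V\le\Lambda(\theta)$, and $\Phi(\theta)=\theta$ otherwise. It preserves $\Pi$ (Appendix: Theorem 2).

Two features matter. Only one of the $M$ auxiliary draws depends on the current state, and that draw differs between two nearby states for only a small fraction of the units.

### 3.3 A Certificate of Coalescence

Choose tuning constants $\lambda\in(0,1]$, $K>0$ and an integer $M\ge384b^5/\lambda$. Set

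$$
L=6b^3,\qquad r_0=\lambda/L,\qquad \eta=r_0^3/64,
$$

and fix a finite set $\Gamma\subset\Theta$ that comes within $\eta$ of every point of $\Theta$.

For a step with $\xi\in\Theta$, freeze the auxiliary draws at the proposal and put

$$
H(\theta)=\sum_ih_i(\theta,\mathbf u_i(\xi)),\qquad \rho_i=b_i^{-1}\min_{l\le\tau_i}|W_{il}-f_i(\xi,u^*_{il})| .
$$

The freezing changes nothing for unit $i$ within distance less than $\rho_i$ of $\xi$. To keep track of the other units, define

$$
Z_s(\delta)=\sum_{i\in I_s}b_i^2\,\mathbf 1\{\rho_i\le\delta\},\qquad \nu_s(\delta)=2\delta\sum_{i\in I_s}b_i^5 .
$$

At the scales $\varepsilon_j=2^jN^{-1/2}$, $j\ge0$, let $e_{sj}=\max\{0,\,Z_s(\varepsilon_j)-2\nu_s(\varepsilon_j)\}$.

Worker $s$ reports its share of $\nabla H(\xi)$, of $\nabla^2H(\xi)$, and of $H$ on $\Gamma\cup\{\xi\}$. It also reports those $e_{sj}$ that are nonzero, with their indices. The master checks four conditions:

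- **(T1)** $|\nabla H(\xi)|\le K\sqrt N$.
- **(T2)** $\nabla^2H(\xi)\preceq-\lambda N\,\mathrm{Id}$.
- **(T3)** $H(\gamma)-H(\xi)\le N\big(L\eta-\tfrac\lambda2|\gamma-\xi|^2\big)$ for all $\gamma\in\Gamma$.
- **(T4)** $\sum_se_{sj}\le4Nb^5\varepsilon_j$ for all $j\ge0$.

Let $v_0=\kappa^{-1}e^{-2(K+2)^2/\lambda}$ and $v_1=\kappa^{-1}e^{-2NLD}$. A step with $\xi\in\Theta$ is *flagged* if all four tests pass and $V\le v_0$, or if $V\le v_1$. The second possibility ensures termination for arbitrary data.

A flagged step sends all of $\Theta$ to $\xi$ (Appendix: Theorem 3). This implication is deterministic and does not use Assumption 2. A wrong choice of $\lambda$ can slow the algorithm but cannot bias it.

### 3.4 Distributed Algorithm

#### 3.4.1 The Pilot

Flags are frequent when $z$ is within order $N^{-1/2}$ of $\hat\theta$. A *pilot* finds such a center in two rounds. Let $n=\lceil\sqrt N\rceil$, and use fresh random numbers throughout.

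(a) The master draws $2n$ units uniformly with replacement and fetches their records. It gives each of the first $n$ a draw $\mathbf u\sim P_i^M$, and lets $z_1$ maximize the average of $h_i(\gamma,\mathbf u)$ over $\gamma\in\Gamma$.

(b) Let $i_1,\dots,i_n$ be the remaining units. For $j=1,\dots,n$, the master lets $z_{j+1}$ be the projection of
$$z_j+(\lambda j)^{-1}\nabla h_{i_j}(z_j,\mathbf u_{i_j}(z_j))$$
onto the ball of radius $r_0/2$ about $z_1$. Write $\tilde z=z_{n+1}$.

(c) Every unit draws two independent copies $\mathbf u_i,\mathbf u_i'$ of $\mathbf u_i(\tilde z)$. From the workers' sums the master forms

$$
\hat\ell_1=\frac1N\sum_i\nabla h_i(\tilde z,\mathbf u_i),\qquad
\hat\ell_2=\frac1N\sum_i\Big[\frac{\nabla^2\hat m_i(\tilde z,\mathbf u_i)}{\hat m_i(\tilde z,\mathbf u_i)}-\nabla h_i(\tilde z,\mathbf u_i)\nabla h_i(\tilde z,\mathbf u_i')^T\Big],
$$

and returns $z=\tilde z-\hat\ell_2^{-1}\hat\ell_1$.

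If $\hat\ell_2$ is singular, or if $z$ or some $z_j$ falls outside $\Theta$, the pilot returns $z_1$.

#### 3.4.2 Stage One

A *batch* runs $J=\lceil8\log4R\rceil$ independent pilots in parallel, followed by $Q$ steps in parallel. Each step chooses one of the $J$ centers uniformly at random. The master generates $\xi$ and $V$, and the workers generate and retain the unit-level random numbers. A batch takes three rounds.

Independent batches are run until $R$ steps have been flagged. Number the steps consecutively as $\Phi_1,\Phi_2,\dots$. Let $\sigma_1<\sigma_2<\cdots$ be the flagged indices, with $\sigma_0=0$, and define

$$
\theta^r=\Phi_{\sigma_{r-1}+1}\circ\cdots\circ\Phi_{\sigma_r-1}(\xi_{\sigma_r}),\qquad r=1,\dots,R, \tag{3.3}
$$

where an empty composition is the identity.

Every intermediate state in (3.3) is one of the proposals. So one more round suffices: the workers return their shares of $\Lambda_t(\xi_{t'})$ for all pairs $\sigma_{r-1}<t<t'\le\sigma_r$ with $\xi_t,\xi_{t'}\in\Theta$, and the master evaluates (3.3). The estimator of the posterior predictive density is

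$$
\hat p(\beta)=\frac1R\sum_{r=1}^Rp(\beta|\theta^r). \tag{3.4}
$$

#### 3.4.3 Stage Two

The master broadcasts $\theta^1,\dots,\theta^R$. For each $r$ and each unit, the worker draws $\beta\sim g_i$ until one is accepted, with acceptance probability $w_i(\theta^r,\beta)/b_i$. The accepted value is $\beta_i^r$.

BMR instead multiply the predictive density by $p(y_i|\beta_i)$. Even with the exact $\bar p$, this uses $y_i$ twice, because $\Pi$ already depends on it. Conditioning on $\theta^r$ avoids the double use and retains the posterior dependence between units.

#### 3.4.4 Maximum Number of Shards

Under Assumption 1 the output has the same law for every partition, namely that of $R$ independent posterior draws (Appendix: Theorem 4). Under Assumptions 1 and 2, when $p(\beta|\theta)$ is continuously differentiable in $\theta$,

$$
\mathbb E\,|\hat p(\beta)-\bar p(\beta)|^2\le\frac{C}{NR}\sup_\theta|\nabla p(\beta|\theta)|^2 \tag{3.5}
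$$

(Appendix: Theorem 8). The constant does not depend on $S$, and neither do the bounds on rounds, total work and messages per worker (Appendix: Theorem 7). The maximum number of shards is thus $N$ at every error tolerance that a single machine meets with $R$ independent draws. BMR measure error against a single-machine run rather than against $\bar p$. Using an independent run of exact draws as the benchmark only doubles our squared error.

## 4 Application: Hierarchical Logit

BMR's leading example is a multinomial logit with $A$ alternatives and normal heterogeneity. We also allow a finite mixture of normals. Let $\Theta$ be a compact convex set of means, positive definite covariance matrices and free mixture weights, with nonempty interior. Let $\pi$ be continuous and positive on $\Theta$. A normal-inverse-Wishart prior truncated to $\Theta$ qualifies in the normal case.

Take $g_i(\beta)\propto e^{-|\beta|}$ and let $B_i$ be the unit ball. Uniformly on $\Theta$, the density $p(\beta|\theta)$ and its first three derivatives are bounded by a multiple of $g_i$, and $p(\beta|\theta)$ is bounded below on $B_i$. Let $x_{it}$ be the largest covariate norm among the alternatives on occasion $t$. Then $p(y_i|\beta)\le1$ everywhere, and $p(y_i|\beta)\ge\prod_tA^{-1}e^{-2x_{it}}$ on $B_i$. Assumption 1 therefore holds with $c_i$ and $b_i$ equal to constant multiples of $\prod_tAe^{2x_{it}}$.

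Suppose now that the units are independent and identically distributed with $\mathbb Eb_i^6<\infty$. This holds for panels of bounded length with bounded or Gaussian covariates. Suppose also that $\mathbb E\log m_i(\theta)$ has a unique maximizer $\theta_*$, which is interior and has negative definite Hessian $-\mathcal I$. For mixtures, this requires $\Theta$ to fix the labels and excludes redundant components.

By Theorem 1, $\log m_i$ and its first two derivatives have integrable bounds and integrable Lipschitz constants. Their averages therefore converge uniformly, almost surely. For large $N$, $\ell$ is then uniformly strongly concave on a fixed ball about $\theta_*$, and it is below $\ell(\theta_*)$ by a fixed amount outside that ball. Hence, almost surely, Assumptions 1 and 2 hold for all large $N$ with fixed $b$ and $\lambda$. Moreover $\hat\theta\to\theta_*$ and $-\nabla^2\ell(\hat\theta)\to\mathcal I$, so all the results of Section 3 apply.

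## 5 Conclusions

For smooth hierarchical models on a compact parameter space, dividing the units among machines need not cause any statistical error. When the likelihood also has a well-separated regular maximum, exact draws cost a constant amount of work per unit, and a bounded expected number of rounds delivers all of them.

The result has a price. We use at least five rounds where BMR use two stages, and we need compactness and explicit bounds that they do not impose. The set $\Gamma$ grows exponentially with $k$ and the threshold $v_0$ is very small, so the constants are far from practical. We report no experiments. The cost bound does not cover overfitted mixtures, and infinite-dimensional priors are outside our assumptions.

## 7 Appendix: Theorems

Assumption 1 is in force in Theorems 1–8. Constants $C$, and the thresholds implied by "large", depend only on $\Theta,\kappa,b,\lambda$. Constants $C_k$ depend only on $k$. We often use $N^{-1}\sum_ib_i^j\le b^j$ for $1\le j\le6$. Under Assumption 2, $\nabla\ell(\hat\theta)=0$ and $\nabla^2\ell(\hat\theta)\preceq-2\lambda\,\mathrm{Id}$.

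**Theorem 1.** *Unit-Level Likelihood Estimators*

*Claim.*

1. The gradients of $h_i$ and $\log m_i$ are bounded by $b_i$, and their second and third derivatives by $6b_i^3$. Hence the first three derivatives of $\ell$ and of $H/N$ are bounded by $L$.
2. If $\mathbf u,\mathbf u'$ differ only in their first entry, then $|\nabla h_i(\theta,\mathbf u)-\nabla h_i(\theta,\mathbf u')|\le3b_i^2/M$.
3. If $u_2,\dots,u_M$ are independent draws from $P_i$ and $u_1$ is arbitrary, then $\mathbb E\|\nabla^jh_i(\theta,\mathbf u)-\nabla^j\log m_i(\theta)\|\le C_kb_i^3/\sqrt M$ for $j=0,2$.
4. For a bounded function $\psi$ that is symmetric in its $M$ arguments,
$$\mathbb E\,\psi(\mathbf u_i(\theta))=\frac1{m_i(\theta)}\int\psi(\mathbf u)\,\hat m_i(\theta,\mathbf u)\,P_i^M(d\mathbf u).$$
In particular, $\nabla^j\hat m_i/\hat m_i$ evaluated at $(\theta,\mathbf u_i(\theta))$ has mean $\nabla^jm_i(\theta)/m_i(\theta)$ for $j=1,2$.
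5. If $|\theta-\xi|<\rho_i$, then $\mathbf u_i(\theta)=\mathbf u_i(\xi)$. Also $\Pr(\rho_i\le\delta\mid\xi)\le2b_i\delta$.

*Proof.* **1.** Suppose $F\ge1$ has its first three derivatives bounded by $b_i$. Then those of $\log F$ are bounded by $b_i$, $b_i+b_i^2$ and $b_i+3b_i^2+2b_i^3$. Apply this to $\hat m_i$ and $m_i$.

**2.** The two averages $F,\tilde F$ satisfy $|F-\tilde F|\le b_i/M$ and $|\nabla F-\nabla\tilde F|\le2b_i/M$. Both are at least 1, so $|\nabla F/F-\nabla\tilde F/\tilde F|\le(2b_i+b_i^2)/M$.

**3.** For $j\le2$, the first entry contributes at most $2b_i/M$ to $\nabla^j\hat m_i-\nabla^jm_i$. The other contributions are independent, centered and bounded by $2b_i/M$. The expected norm is therefore at most $C_kb_i/\sqrt M$. On the convex set of permitted values of $(F,\nabla F,\nabla^2F)$, both $\log F$ and $\nabla^2\log F$ are $3b_i^2$-Lipschitz in each argument.

**4.** By rejection sampling, $u_{i1}(\theta)$ has law $f_i(\theta,u)P_i(du)/m_i(\theta)$. Symmetry lets us replace $f_i(\theta,u_1)$ in the integral by its average over the $M$ entries. For the last statement, cancel $\hat m_i$ and differentiate under the integral.

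**5.** Since $f_i$ is $b_i$-Lipschitz, every comparison of $W_{il}$ with $f_i$ has the same outcome at $\theta$ as at $\xi$. Next, the event $\{\tau_i\ge l\}$ is independent of the $l$th pair, and $W_{il}$ falls within $b_i\delta$ of $f_i(\xi,u^*_{il})$ with probability at most $2\delta$. Summing over $l$ gives the bound $2\delta\,\mathbb E\tau_i=2b_i\delta$. □

**Theorem 2.** *Invariance*

*Claim.* For any center $z$, if $\vartheta\sim\Pi$ is independent of $\Phi$, then $\Phi(\vartheta)\sim\Pi$.

*Proof.* Given $\theta$ and $\xi$, the acceptance probability is a symmetric function of the entries of each $\mathbf u_i(\theta)$. By Theorem 1(4), the joint density of starting at $\theta$, proposing $\xi\in\Theta$ and accepting is proportional to

$$
\int\min\Big\{\pi(\theta)q_z(\xi)\prod_i\hat m_i(\theta,\mathbf u_i),\ \pi(\xi)q_z(\theta)\prod_i\hat m_i(\xi,\mathbf u_i)\Big\}\prod_iP_i^M(d\mathbf u_i).
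$$

This is symmetric in $(\theta,\xi)$, so detailed balance holds. □

**Theorem 3.** *Validity of the Certificate*

*Claim.* A flagged step satisfies $\Phi(\theta)=\xi$ for every $\theta\in\Theta$.

*Proof.* Let $\delta=|\theta-\xi|$ and $Z=\sum_sZ_s$. The first term of (3.2) is at least $-\log\kappa-\sqrt N\delta$. The sum is at least $-NL\delta$ by Theorem 1(1). Hence $\Lambda(\theta)\ge\log v_1$ always, which settles the case $V\le v_1$. Suppose now that the four tests pass.

**1. The effect of freezing.** By Theorem 1(5), only units with $\rho_i\le\delta$ can have $\mathbf u_i(\theta)\ne\mathbf u_i(\xi)$. For these units, integrate Theorem 1(2) along the segment from $\theta$ to $\xi$. This gives

$$
\Lambda(\theta)\ge-\log\kappa-\sqrt N\delta+H(\xi)-H(\theta)-3\delta Z(\delta)/M. \tag{7.1}
$$

By (T4), $Z(\varepsilon_j)\le\sum_se_{sj}+2\sum_s\nu_s(\varepsilon_j)\le8Nb^5\varepsilon_j$. The smallest scale that is at least $\delta$ is at most $2\delta+N^{-1/2}$. Since $M\ge384b^5/\lambda$,

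$$
\frac{3\delta Z(\delta)}M\le\frac{48b^5}M\big(N\delta^2+\sqrt N\delta\big)\le\frac\lambda8N\delta^2+\sqrt N\delta. \tag{7.2}
$$

**2. The frozen log-likelihood.** If $\delta\le r_0$, then Taylor's theorem with (T1) and (T2) gives

$$
H(\theta)-H(\xi)\le K\sqrt N\delta-\tfrac\lambda2N\delta^2+\tfrac L6N\delta^3\le K\sqrt N\delta-\tfrac\lambda3N\delta^2 .
$$

If $\delta>r_0$, take $\gamma\in\Gamma$ within $\eta$ of $\theta$. Then $|\gamma-\xi|\ge3\delta/4$ and $2L\eta=\lambda r_0^2/32\le\lambda\delta^2/32$. By (T3),

$$
H(\theta)-H(\xi)\le N\big(2L\eta-\tfrac9{32}\lambda\delta^2\big)\le-\tfrac\lambda4N\delta^2 .
$$

In both cases, $H(\theta)-H(\xi)\le K\sqrt N\delta-\lambda N\delta^2/4$.

**3. Conclusion.** Substituting this bound and (7.2) into (7.1),

$$
\Lambda(\theta)\ge-\log\kappa-(K+2)\sqrt N\delta+\tfrac\lambda8N\delta^2\ge-\log\kappa-2(K+2)^2/\lambda=\log v_0 .
$$

Thus $V\le v_0$ forces acceptance at every $\theta$. □

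**Theorem 4.** *Exactness*

*Claim.* For all $N,R,Q\ge1$, every partition, and all tuning constants allowed in Section 3.3, the algorithm terminates almost surely. The vectors $(\theta^r,\beta_1^r,\dots,\beta_N^r)$, $r=1,\dots,R$, are independent draws from the joint posterior.

*Proof.* Let the batches continue forever, and condition on the centers of all steps. The maps $\Phi_t$ are then independent, and each preserves $\Pi$. Each is flagged with probability at least

$$
\alpha_N=v_1\,\mathrm{vol}(\Theta)\,q_z(z)\,e^{-\sqrt ND}>0,
$$

which does not depend on $z$. So every $\sigma_r$ is finite almost surely.

Condition further on $\sigma_{r-1}=t$ and on the first $t$ steps. The later steps keep their laws, because $\sigma_{r-1}$ is a stopping time. For an independent $\vartheta\sim\Pi$, the point $\Phi_{t+1}\circ\cdots\circ\Phi_{t+j}(\vartheta)$ has law $\Pi$. By Theorem 3 it equals $\theta^r$ whenever $\sigma_r\le t+j$, an event of probability at least $1-(1-\alpha_N)^j$. Letting $j\to\infty$ shows that $\theta^r$ has conditional law $\Pi$. The earlier draws are functions of the first $t$ steps, so the $\theta^r$ are independent.

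Stage two is rejection sampling from $p(\beta_i|y_i,\theta^r)$, with success probability $m_i(\theta^r)/b_i\ge1/b_i$ per trial. The joint posterior is $\Pi(d\theta)\prod_ip(\beta_i|y_i,\theta)\,d\beta_i$. □

**Theorem 5.** *Accuracy of the Pilot*

*Claim.* Let Assumption 2 hold with the value of $\lambda$ used for tuning. There is a constant $K_1$ such that, for large $M$ and $N$, a pilot satisfies $|z-\hat\theta|\le K_1/\sqrt N$ with probability at least $3/4$.

*Proof.* Let $\mathcal B\subset\Theta$ be the ball of radius $r_0$ about $\hat\theta$. By Theorem 1(1), $\nabla^2\ell\preceq-\lambda\,\mathrm{Id}$ on $\mathcal B$.

**(a)** By Theorem 1(3) and $0\le\log m_i\le b_i$, the average maximized in (a) differs from $\ell(\gamma)$ by at most $C_kb^3/\sqrt M+b/\sqrt n$ in expectation. For large $M$ and $N$, Markov's inequality shows that all these differences are at most $L\eta$ with probability at least $11/12$.

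On that event, comparison with the point of $\Gamma$ nearest to $\hat\theta$ gives $\ell(z_1)\ge\ell(\hat\theta)-3L\eta$. Hence $|z_1-\hat\theta|^2\le3L\eta/\lambda<r_0^2/4$. The ball used in (b) therefore contains $\hat\theta$ and lies in $\mathcal B$.

**(b)** Condition on such a $z_1$. By Theorem 1(4), the $j$th stochastic gradient has conditional mean $\nabla\ell(z_j)$, and its conditional second moment is at most $b^2$. Put $d_j=\mathbb E|z_j-\hat\theta|^2$. Projection does not increase the distance to $\hat\theta$, so strong concavity gives

$$
d_{j+1}\le(1-2/j)\,d_j+b^2/(\lambda j)^2 .
$$

Induction from $j=2$ gives $d_{j+1}\le b^2/(\lambda^2j)$. Thus $|\tilde z-\hat\theta|^2\le12b^2/(\lambda^2\sqrt N)$ with probability at least $11/12$.

**(c)** Condition on such a $\tilde z$. By Theorem 1(4), $\hat\ell_1$ and $\hat\ell_2$ are unbiased for $\nabla\ell(\tilde z)$ and $\nabla^2\ell(\tilde z)$. They are averages of independent terms bounded by $2b_i^2$. By Chebyshev's inequality, both errors are at most $C/\sqrt N$ with probability at least $11/12$. Then $\|\hat\ell_2^{-1}\|\le2/\lambda$ for large $N$.

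Now $z-\hat\theta=\hat\ell_2^{-1}[\hat\ell_2(\tilde z-\hat\theta)-\hat\ell_1]$. Expanding $\nabla\ell(\hat\theta)=0$ about $\tilde z$ gives

$$
|z-\hat\theta|\le\frac2\lambda\Big(\frac L2|\tilde z-\hat\theta|^2+\frac{C(1+r_0)}{\sqrt N}\Big)\le\frac{K_1}{\sqrt N}.
$$

For large $N$ this point lies in $\Theta$, so it is the one returned. □

**Theorem 6.** *Probability of a Flag*

*Claim.* Under the assumptions of Theorem 5, there are $K$, $M$ and $\alpha>0$, depending only on $\Theta,\kappa,b,\lambda$, with the following property for every $N$ and every partition. With probability at least $3/4$ a pilot is *good*, meaning that a step with its center is flagged with probability at least $2\alpha$.

*Proof.* Let $N$ be large and $|z-\hat\theta|\le K_1/\sqrt N$. The variable $\sqrt N|\xi-z|$ has mean $k$. So with probability at least $1/2$ we have $|\xi-\hat\theta|\le K_2/\sqrt N$, where $K_2=K_1+2k$, and then $\xi\in\Theta$. Condition on such a $\xi$. The units' contributions are then independent.

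**(T1)** By Theorem 1(4), $\nabla H(\xi)$ has mean $N\nabla\ell(\xi)$, whose norm is at most $LK_2\sqrt N$. Its total variance is at most $Nb^2$. With $K=LK_2+4b$, the test fails with probability at most $1/16$.

**(T2), (T3)** For large $M$, Theorem 1(3) and Markov's inequality give, with probability at least $7/8$,

$$
\|N^{-1}\nabla^2H(\xi)-\nabla^2\ell(\xi)\|\le\lambda/2,\qquad \max_{\Gamma\cup\{\xi\}}|N^{-1}H-\ell|\le L\eta/3 .
$$

For large $N$ we have $\nabla^2\ell(\xi)\preceq-\frac32\lambda\,\mathrm{Id}$, so (T2) passes. Also $|\gamma-\hat\theta|^2\ge\frac12|\gamma-\xi|^2-|\xi-\hat\theta|^2$, so for large $N$

$$
\ell(\gamma)-\ell(\xi)\le-\lambda|\gamma-\hat\theta|^2+L|\xi-\hat\theta|\le-\tfrac\lambda2|\gamma-\xi|^2+L\eta/3 .
$$

Hence (T3) passes.

**(T4)** By Theorem 1(5), the mean and variance of $Z(\varepsilon_j)$ are both at most $2Nb^5\varepsilon_j$. Since $\sum_se_{sj}\le Z(\varepsilon_j)$, Chebyshev's inequality bounds the failure probability by $\sum_j(2Nb^5\varepsilon_j)^{-1}\le N^{-1/2}$. This is at most $1/16$ for large $N$.

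All four tests therefore pass with conditional probability at least $1/2$. Since $V$ is independent, the step is flagged with probability at least $v_0/4$. For the finitely many remaining $N$, every center gives probability at least $\alpha_N$. Let $2\alpha$ be the least of these bounds. □

**Theorem 7.** *Rounds, Work and Communication for Any Number of Shards*

*Claim.* Under the assumptions of Theorem 5, take $K,M,\alpha$ from Theorem 6 and $Q=\lceil16R/\alpha\rceil$. For all $N$, $R$ and every partition:

1. The algorithm takes five rounds with probability at least $1-1/(2R)$, and at most eight in expectation.
2. The expected work is at most $CR\sum_{i\in I_s}b_i$ for worker $s$, and at most $C(RS+\sqrt N\log4R)$ for the master. The total is at most $CNR$.
3. The pilots fetch at most $C\sqrt N\log4R$ unit records in expectation. Apart from these requests and the unit-level output, each worker sends and receives at most $CR$ numbers in expectation.

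*Proof.* **1. Number of batches.** Let the batches continue forever. Call a batch *rich* if at least half its pilots are good and it has at least $R+1$ flags.

By Hoeffding's inequality, the first condition fails with probability at most $e^{-J/8}\le1/(4R)$. Given pilots that satisfy it, the number of flags is binomial with mean at least $16R$. By Chebyshev's inequality, the second condition then fails with probability at most $1/(4R)$.

The index $G$ of the first rich batch is therefore geometric, with

$$
\Pr(G>1)\le1/(2R),\qquad\mathbb EG\le2,\qquad\mathbb E[G^2\mid G>1]\le11 .
$$

At most $G$ batches are run, so there are at most $3G+2$ rounds. This proves part 1.

**2. Cost of a batch.** In one step, unit $i$ requires $C(1+\tau_i)$ operations, with expectation at most $Cb_i$. An excess $e_{sj}$ can be nonzero only if $\varepsilon_j<1/4$ and $Z_s(\varepsilon_j)>0$. By Theorem 1(5), the expected number of such scales is at most $\sum_{i\in I_s}b_i$. So the excesses are computed within the same bound.

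Write $\nu_j=\nu_s(\varepsilon_j)$. By Theorem 1(5), the mean of $Z_s(\varepsilon_j)$, its variance, and the probability that it is positive are all at most $\nu_j$. Hence $\Pr(e_{sj}>0)\le\min\{\nu_j,1/\nu_j\}$. The $\nu_j$ double with $j$, so a worker reports at most four excesses on average. The rest of its message has constant length, and the master's expected work per step is at most $CS$.

A pilot uses $2n$ records and a message of constant length from each worker. Its expected work is at most $C(\sqrt N+S)$ at the master and $C\sum_{i\in I_s}b_i$ at worker $s$. We have $J+Q\le CR$, and whether a batch is run depends only on earlier batches. Since $\mathbb EG\le2$, the batches together satisfy parts 2 and 3.

**3. Cost of evaluating (3.3).** Let $t^+$ be the first flagged index after $t$. The number of pairs is at most

$$
\sum_{t\le\sigma_R}(t^+-t)\le U:=\sum_{r=1}^{R+1}(\sigma_r-\sigma_{r-1})^2 .
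$$

Given first-batch pilots of which at least half are good, extend that batch indefinitely with the same pilots. Its gaps between flags are geometric with success probability at least $\alpha$. On $\{G=1\}$ the first $R+1$ of them are the actual gaps. Thus $\mathbb E[U;G=1]\le2(R+1)/\alpha^2$. On $\{G>1\}$ we have $U\le G^2Q^2$, so $\mathbb E[U;G>1]\le11Q^2/(2R)$. Hence $\mathbb EU\le CR$.

A pair $(t,t')$ costs worker $s$ one transmitted number and at most $C\sum_{i\in I_s}(1+\tau_{it})$ operations. Given the pilots, this operation count depends only on step $t$. The event $\{t\le\sigma_R\}$ depends only on earlier steps, and $t^+-t$ only on later ones. The expected work is therefore at most $C\,\mathbb EU\sum_{i\in I_s}b_i$ for the worker and $CS\,\mathbb EU$ for the master.

**4. Stage two.** Each worker receives $kR$ numbers, and each unit-level draw takes at most $b_i$ trials on average. Finally, $\sum_ib_i\le Nb$ and $S\le N$ give the bound on total work. □

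**Theorem 8.** *Expected Squared Error and Limit Distribution*

*Claim.* Fix $\beta$ such that $p(\beta|\cdot)$ is continuously differentiable on $\Theta$.

1. For every $N,S,R$, we have $\mathbb E\hat p(\beta)=\bar p(\beta)$ and $\mathbb E|\hat p(\beta)-\bar p(\beta)|^2=\mathrm{Var}_\Pi[p(\beta|\theta)]/R$.
2. Under Assumption 2, the bound (3.5) holds.
3. Let $N\to\infty$ along data sets that satisfy Assumptions 1 and 2 with fixed $\Theta,\pi,b,\lambda$. Suppose that $\hat\theta\to\theta_*$, that $-\nabla^2\ell(\hat\theta)\to\mathcal I$, and that $\pi$ is continuous at $\theta_*$. Put $\varsigma^2=\nabla p(\beta|\theta_*)^T\mathcal I^{-1}\nabla p(\beta|\theta_*)$. For any sequences $R\ge1$ and $S\le N$,
$$NR\;\mathbb E|\hat p(\beta)-\bar p(\beta)|^2\to\varsigma^2,\qquad\sqrt{NR}\,\big(\hat p(\beta)-\bar p(\beta)\big)\to^d\mathcal N(0,\varsigma^2).$$

*Proof.* Part 1 follows from Theorem 4.

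Under $\Pi$, the variable $\zeta=\sqrt N(\theta-\hat\theta)$ has density proportional to

$$
\pi(\hat\theta+\zeta/\sqrt N)\exp\big\{N[\ell(\hat\theta+\zeta/\sqrt N)-\ell(\hat\theta)]\big\}. \tag{7.3}
$$

This is at most $(\sup\pi)e^{-\lambda|\zeta|^2}$ everywhere, and at least $(\inf\pi)e^{-L|\zeta|^2/2}$ for $|\zeta|\le\lambda$. Hence $\mathbb E_\Pi|\zeta|^2\le C$. Part 2 follows from the mean value theorem.

For part 3, Taylor's theorem shows that (7.3) converges pointwise to $\pi(\theta_*)e^{-\zeta^T\mathcal I\zeta/2}$. Also $\sqrt N[p(\beta|\theta)-p(\beta|\hat\theta)]$ converges pointwise to $\nabla p(\beta|\theta_*)^T\zeta$ and is bounded by a multiple of $|\zeta|$. By dominated convergence, the centered variable $X=\sqrt N[p(\beta|\theta)-\bar p(\beta)]$ converges to $\mathcal N(0,\varsigma^2)$ in distribution and in second moment. This gives the first limit.

It also gives couplings of $X$ with $X'\sim\mathcal N(0,\varsigma^2)$ such that $\mathbb E(X-X')^2\to0$. Take $R$ independent copies of the coupled pair. The differences are centered, so

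$$
\mathbb E\Big(R^{-1/2}\sum_r(X_r-X_r')\Big)^2=\mathbb E(X-X')^2\to0 .
$$

Since $R^{-1/2}\sum_rX_r'\sim\mathcal N(0,\varsigma^2)$, the second limit follows. □

**Theorem 9.** *An Error Floor for Shard Averaging*

This example is chosen for its closed form and does not use Assumption 1.

*Claim.* Let $y_i\sim\mathcal N(\beta_i,1)$ and $\beta_i\sim\mathcal N(\theta,1)$, with a flat prior, true value $\theta=0$, and $S$ shards of equal size. Let

$$
\ddot p(\beta)=\frac1{SR}\sum_{s,r}p(\beta|\theta_s^r),\qquad\dot p(\beta)=\frac1R\sum_rp(\beta|\theta_0^r),
$$

where each $\theta^r_s$ follows the posterior of shard $s$ and each $\theta^r_0$ follows the full posterior. Averaging over both data and draws, for every $R$,

$$
\mathbb E|\ddot p(0)-\dot p(0)|^2\ge\frac{(S-1)^2}{200N^2}.
$$

Thus, for $S\ge2$, no bound of order $S/(NR)$ holds uniformly in $R$.

*Proof.* With $n'$ units the posterior is $\mathcal N(\bar y,2/n')$, and $\bar y\sim\mathcal N(0,2/n')$. A posterior draw is therefore unconditionally $\mathcal N(0,4/n')$. With $\phi$ the standard normal density,

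$$
\mathbb E\dot p(0)-\mathbb E\ddot p(0)=\phi(0)\big[(1+4/N)^{-1/2}-(1+4S/N)^{-1/2}\big].
$$

On $[0,1]$, the derivative of $(1+4x)^{-1/2}$ has absolute value at least $2\cdot5^{-3/2}$. The difference is therefore at least $2\cdot5^{-3/2}\phi(0)(S-1)/N$. The claim follows from Jensen's inequality and $4\phi(0)^2/125>1/200$. □
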